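\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The onset of spurious minima in nonlinear least-square optimization on a sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least-square loss of $\alpha N$ random polynomial equations of degree $p$ on a sphere in $\mathbb R^N$, with a noisy right-hand side. For every $p\ge3$ and $\alpha<1$ we find the exact noise level at which spurious local minima first appear. Below it gradient flow solves the system from almost every starting point and the solution manifold is connected. Just above it there are exponentially many spurious minima and exponentially many components, and we compute their common growth rate. For large even $p$ we also find the typical number of stationary points with given loss and Lagrange multiplier, including the overdetermined case.
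\end{abstract}

\section{Introduction}

A basic model of nonlinear data fitting under a constraint is the following\\[0.5ex]
{\sf Polynomial Least-Square Problem}: {\it Given a vector $F=(F_1,\dots,F_M)$ of homogeneous polynomials of degree $p$ in $N$ real variables and a target $b\in\mathbb R^M$, find a point $x$ of the unit sphere $\Sp=\Sp^{N-1}$ at which $F(x)$ is nearest to $b$.}\\[0.5ex]
The associated loss function and solution set are
\be\label{loss}
H(x)=\frac12\,|F(x)-b|^2,\qquad Z=\{x\in\Sp:\ F(x)=b\}.
\ee
We call a local minimum of $H$ with $H>0$ a {\it trap}. When $Z$ is not empty, traps are the spurious minima at which a local search can stop.

For $p=1$ the problem goes back to Browne \cite{Browne}. Fyodorov and Tublin \cite{FT20,FT22} took $F$ and $b$ Gaussian, computed the mean number of stationary points by the Kac--Rice method, and described how it changes with the variance of $b$. They asked what the landscape looks like when the equations are nonlinear, and how gradient search behaves in it. The nonlinear model also arises in the reconstruction of encrypted signals \cite{Fyo19} and in the theory of confluent tissues \cite{Urb}.

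For Gaussian landscapes such questions are well understood. Mean counts were obtained in \cite{Fyo04,ABC}, ``topology trivialization'' was studied in \cite{FLD,HS}, and Subag \cite{Sub17} proved that in the pure spherical spin glass the mean count is the typical one. Much less is known for a sum of squares. Montanari and Subag \cite{MS23} found the threshold up to which Hessian descent reaches near-solutions. They also observed that the neural tangent analysis of gradient descent misses part of the region where it succeeds. For $b=0$ they showed in \cite{MS24} that $H$ has a direction of negative curvature everywhere outside $Z$ if $M\le N-C\sqrt{N\ln N}$, and Subag \cite{Sub23} proved that the volume of $Z$ concentrates. By methods of theoretical physics, Kent-Dobias computed complexities of sums of squares \cite{KD24,KD26} and the mean Euler characteristic of $Z$ \cite{KDtop}. The latter does not decide whether $Z$ is connected. For related empirical risks, bounds on the mean number of minima give sufficient conditions for trivialization \cite{MBB,MSa}.

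Our goal is to locate exactly the point at which a typical landscape \eqref{loss} stops being trivial. We take
\[
F_k(x)=\sum_{j_1,\dots,j_p=1}^N g^{(k)}_{j_1\dots j_p}\,x_{j_1}\cdots x_{j_p}
\]
with independent standard normal coefficients, so that $\EE F_k(x)F_l(x')=\delta_{kl}\langle x,x'\rangle^p$. The degree $p\ge3$ is fixed, and as $N\to\infty$
\[
M/N\to\alpha>0,\qquad |b|^2/M\to\sigma^2>0 .
\]
We treat $b$ as deterministic. By conditioning, this covers the Gaussian noise of \cite{FT20}, whose model is the case $p=1$. ``With high probability'' means with probability tending to one. The letters $c,C$ denote positive constants independent of $N$.

\section{Qualitative considerations and main results.}

For $x\notin Z$ define $u>0$, a unit vector $y\in\mathbb R^M$ and a number $E$ by
\be\label{uE}
b-F(x)=\sqrt N\,u\,y,\qquad \langle y,F(x)\rangle=\sqrt N\,E .
\ee
The loss is $Nu^2/2$. At a stationary point $\nabla H=\lambda x$, and Euler's identity gives the Lagrange multiplier $\lambda=-NpuE$. We put
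\be\label{par}
B=\sigma\sqrt\alpha,\qquad m=\frac{E+u}{B},\qquad n=1-m^2,\qquad R^2=E^2+nB^2=B^2-2uE-u^2 .
\ee
In the limit $m$ is the cosine of the angle between $y$ and $b$, and $R^2=|F(x)|^2/N$. We also write $\kappa=1-1/p$, $\ba=1-\alpha$ and $h(\alpha)=-\alpha\ln\alpha-\ba\ln\ba$.

Let $\sqrt p\,J$ be the differential of $F$ at $x$, and let $\sqrt{p(p-1)}\,W$ be the Euclidean Hessian of $\langle y,F\rangle$ at $x$, both restricted to $x^\perp$. For deterministic $(x,y)$ the objects $F(x)$, $J$, $W$ are independent. The first two have independent standard normal entries, and $W$ is a GOE matrix with off-diagonal variance one. Let $J_y=\Pi_{y^\perp}J$, where $\Pi$ denotes orthogonal projection, and let $K=\ker J_y$.

A point $x\notin Z$ is stationary if and only if $J^Ty=0$, and then the Hessian of $H$ on the sphere is
\be\label{hess}
pJ_y^TJ_y+\sqrt N\,u\left(\sqrt N\,pE-\sqrt{p(p-1)}\,W\right).
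\ee
Suppose $\alpha<1$. The first term vanishes on $K$, which has dimension $N-M$; this observation underlies \cite{MS24}. The spectrum of $W$ restricted to $K$ extends to $2\sqrt{\ba N}$, so a trap needs
\[
E\ge E_*:=2\sqrt{\kappa\ba}.
\]
As $E\le B$, this is impossible for weak noise. For $B$ slightly above $E_*$ it forces $y$ to be nearly parallel to $b$, which costs entropy. Traps appear when the exponential number of stationary points pays for this cost. To state the result, let
\[
\sigma_0^2=\frac{4\kappa\ba}{\alpha},\qquad \sigma_1^2=\frac{4-\alpha}{4-2\alpha}\,\sigma_0^2,
\]
\be\label{Theta}
2\Theta(\sigma)=h(\alpha)+\alpha\ln p+\ba\ln(p-1)+2\ba-\alpha\sigma^2+\alpha\ln\left(1-\frac{\sigma_0^2}{\sigma^2}\right).
\ee
By Lemma \ref{lem:max} below, $\Theta$ increases on $(\sigma_0,\sigma_1]$ and has exactly one zero $\sigma_c\in(\sigma_0,\sigma_1)$. The index of a stationary point is the number of negative eigenvalues of \eqref{hess}.

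\begin{theorem}\label{thm1}
Let $p\ge3$ and $0<\alpha<1$.
\begin{itemize}
\item[(a)] If $\sigma<\sigma_c$, there is $\delta>0$ such that with high probability every stationary point outside $Z$ has index at least $\delta N$. In particular there are no traps, and gradient flow converges to a solution from almost every initial point. The manifold $Z$ is non-empty and connected, and $\pi_j(Z)=0$ for $j\le\delta N-2$.
\item[(b)] If $\sigma_c<\sigma\le\sigma_1$, then in probability
\[
\frac1N\ln\#\{\text{traps}\}\to\Theta(\sigma)>0,\qquad
\frac1N\ln\#\{\text{components of }Z\}\to\Theta(\sigma).
\]
With high probability, exponentially many traps have loss at least $cN$.
\item[(c)] There is an absolute constant $p_0$ such that for $p\ge p_0$ and every $\sigma>\sigma_c$ the number of traps is at least $e^{cN}$ with high probability.
\end{itemize}
\end{theorem}

Thus $\sigma_c$ is the exact onset of both traps and disconnection for all $p\ge3$. For $3\le p<p_0$ we make no claim about $\sigma>\sigma_1$.

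From \eqref{Theta}, $\sigma_c^2\sim4(1-\alpha)$ as $\alpha\to1$. As $\alpha\to0$, the product $\sigma_c\sqrt\alpha$ tends to the threshold energy $2\sqrt\kappa$ of the spherical $p$-spin glass. The ``shattering'' point of \cite{KDtop}, where the mean Euler characteristic changes its behaviour, is $\sigma_{sh}^2=\kappa(1+\sqrt{\ba})^2/\alpha$. It always exceeds $\sigma_1^2$, so $Z$ breaks up strictly earlier. For example, $p=3$ and $\alpha=1/2$ give $\sigma_c^2\approx3.01$ and $\sigma_{sh}^2\approx3.89$.

Our second result counts stationary points of any index. For a set $\mathcal C$ in the half-plane $\{u\ge0\}$, let $\cN(\mathcal C)$ be the number of stationary points outside $Z$ with $(u,E)\in\mathcal C$. Define
\be\label{F}
\cF(\zeta,\ell)=\ln\big(p\zeta+(p-1)\ell\big)+\alpha\ln\frac n\zeta-R^2+u^2\zeta+\frac{(E+u\zeta)^2}{\kappa(1+\ell)},
\ee
\[
\Sigma(u,E)=\frac12\inf_{\zeta>0,\ \ell\ge1}\cF(\zeta,\ell),
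\]
with $\Sigma=-\infty$ if $n\le0$. If $u>0$ or $\alpha<1$, the infimum is attained in a compact set, locally uniformly in the parameters. Hence $\Sigma$ is continuous there, with values in $[-\infty,\infty)$.

\begin{theorem}\label{thm2}
Let $p\ge p_0$ be even, $\sigma>0$ and $\alpha\ne1$. Let $\mathcal U$ be a bounded open set whose closure lies in $\{u>0\}$, and also in $\{E>0\}$ if $\alpha<1$. Then, in probability,
\[
\frac1N\ln\big(1+\cN(\mathcal U)\big)\to\max\Big(0,\ \sup_{\mathcal U}\Sigma\Big).
\]
\end{theorem}

The upper bounds come from the Kac--Rice formula (Section \ref{sec:KR}). The lower bounds use a second moment, as in \cite{Sub17,Sub23}, but we apply it to the likelihood ratio of a model with a planted stationary point, so that no determinants occur (Section \ref{sec:second}). The central step is the identity \eqref{id}, which shows that the same function $\cF$ governs pairs of points at every distance.

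We shall use two standard facts. First, by Sard's theorem, almost surely $b$ is a regular value of $F|_{\Sp}$ and the stationary points outside $Z$ are non-degenerate, hence finite in number. Second, by the usual net bound for the norm of a Gaussian tensor, with high probability
\be\label{deriv}
N^{-1/2}F\ \text{and its first three derivatives have norm at most $C$ on the unit ball.}
\ee
We write $\KL(a,a')=a\ln\frac a{a'}+(1-a)\ln\frac{1-a}{1-a'}\ge2(a-a')^2$, and note that
\be\label{amgm}
\ln(1+A)=h(\beta)+\beta\ln A+\KL\Big(\beta,\frac A{1+A}\Big),\qquad A>0,\quad 0<\beta<1 .
\ee
For $u=0$ and $\alpha<1$ this turns \eqref{F} into
\be\label{F0}
\cF=h(\alpha)+\alpha\ln(pn)+\ba\ln(p-1)-B^2+\ba\,g(\ell)+\KL\Big(\alpha,\frac{p\zeta}{p\zeta+(p-1)\ell}\Big),
\ee
where $g(\ell)=\ln\ell+4(E/E_*)^2/(1+\ell)$. For $E\ge E_*$,
\be\label{gprime}
g'(\ell)\le\frac{(1-\ell)^2}{\ell(1+\ell)^2},
\ee
with equality if $E=E_*$. In particular $\Sigma(0,E_*)=\Theta(\sigma)$.

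\section{The Kac--Rice method.}\label{sec:KR}

\subsection{Mean number of stationary points.}

\begin{proposition}\label{prop:KR}
For compact $\mathcal C\subset\{u\ge0\}$ we have $\limsup N^{-1}\ln\EE\,\cN(\mathcal C)\le\max_{\mathcal C}\Sigma$. If moreover $\alpha<1$ and $\mathcal C\subset\{E<E_*\}$, then for some $\delta>0$ the mean number of these points with index below $\delta N$ tends to zero.
\end{proposition}

\begin{proof}
The stationary points of $H$ outside $Z$ correspond bijectively to the stationary points of $L(x,y)=\langle y,b-F(x)\rangle$ on $\Sp\times\Sp^{M-1}$ with $L>0$. This manifold has dimension $d=N+M-2$. The gradient of $L$ is $(-\sqrt pJ^Ty,\ \Pi_{y^\perp}(b-F))$. Writing $L=\sqrt Nu$, its Hessian is $\sqrt N\cH$, where
\[
\cH=\begin{pmatrix}pE-\sqrt{p(p-1)/N}\,W&-\sqrt{p/N}\,J_y^T\\ -\sqrt{p/N}\,J_y&-u\end{pmatrix}.
\]
The gradient is independent of $(E,W,J_y)$. Its density at zero is $(2\pi)^{-d/2}p^{-(N-1)/2}e^{-|\Pi_{y^\perp}b|^2/2}$, and $\sqrt NE$ is standard normal. In the Kac--Rice formula \cite[Ch.~6]{AW} we integrate over $x$, and over $y$ at a fixed angle with $b$. By Stirling's formula, $\EE\,\cN(\mathcal C)$ is then the integral over $\mathcal C$ of $e^{NA/2+o(N)}\,\EE|\det\cH|$, where
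\[
A=1+\alpha-\alpha\ln\alpha-\ln p+\alpha\ln n-R^2 .
\]

Fix $\eta>0$ and let $\Delta=\det(\cH^2+\eta^2)^{1/2}\ge|\det\cH|$. As in \cite{BBM} we use concentration: $\ln\Delta$ is a $C/\eta$-Lipschitz function of standard Gaussian variables. Therefore $\EE\Delta\cdot\EE\Delta^{-1}\le e^{C/\eta^2}$, and it suffices to bound from below
\[
\EE\Delta^{-1}=\Big(\frac N{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{-N\eta^2|\xi|^2/2}\,\EE e^{-N|\cH\xi|^2/2}\,d\xi .
\]
Write $\xi=(\xi_1,\xi_2)$ and $a_i=|\xi_i|^2$. The Gaussian vector $\sqrt N\cH\xi$ has $N-2$ centred coordinates of variance $p(p-1)a_1+pa_2$ and $M-2$ centred coordinates of variance $pa_1$. These are independent of each other and of the two coordinates along $\xi_1,\xi_2$, which have mean and covariance
\[
\sqrt N\begin{pmatrix}pE\sqrt{a_1}\\-u\sqrt{a_2}\end{pmatrix},\qquad
\begin{pmatrix}2p(p-1)a_1+pa_2&p\sqrt{a_1a_2}\\p\sqrt{a_1a_2}&pa_1\end{pmatrix}.
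\]
Given $\zeta>0$ and $\ell>1$, choose
\[
a_1=\frac{1+p\zeta}{p(p-1)(\ell-1)},\qquad a_2=\zeta(1+pa_1).
\]
Then $1+p(p-1)a_1+pa_2=pa_1(p\zeta+(p-1)\ell)$. Restrict the integral to $a_i\le|\xi_i|^2\le a_i+1/N$ and take the Gaussian expectation. Up to $o(1)$, we find that $\frac2N\ln\EE\Delta^{-1}+\eta^2(a_1+a_2)$ is at least
\[
\ln\frac{ea_1}{1+p(p-1)a_1+pa_2}+\alpha\ln\frac{ea_2}{\alpha(1+pa_1)}-u^2\zeta-\frac{p^2a_1(E+u\zeta)^2}{1+2p(p-1)a_1+p\zeta}=A-\cF(\zeta,\ell).
\]
So the Kac--Rice integrand is at most $\exp\frac N2[\cF(\zeta,\ell)+\eta^2(a_1+a_2)+o(1)]$. Cover $\mathcal C$ by finitely many small sets, choose a nearly optimal $(\zeta,\ell)$ in each, and let $\eta\to0$. This proves the first claim.

For the second, $W$ is independent of $K$, so its restriction to $K$ is a GOE matrix of size $N-M$. Let $E\le E_*-\varepsilon$ and let $\delta$ be small. By concentration around the semicircle law \cite[Sec.~2.3]{AGZ}, the form \eqref{hess} has at least $\delta N$ negative directions in $K$, except with probability $e^{-cN^2}$. Since $\EE|\det\cH|^2\le e^{CN}$, the Cauchy--Schwarz inequality completes the proof.
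\end{proof}

\subsection{``Trivial'' regime: no traps and a connected solution set.}

\begin{lemma}\label{lem:max}
Let $\alpha<1$. The function $\Theta$ increases strictly on $(\sigma_0,\sigma_1]$ from $-\infty$ to a positive value. For $\sigma$ in this interval, $\max\{\Sigma(u,E):u\ge0,\ E\ge E_*\}=\Theta(\sigma)$.
\end{lemma}

\begin{proof}
Put $T=\sigma_1^2-\sigma_0^2=2\kappa\ba/(2-\alpha)$. We have $\Theta'>0$ as long as $(\sigma^2-\sigma_0^2)\sigma^2/\sigma_0^2<1$. At $\sigma_1$ this quantity equals $\kappa\ba(3+\ba)/(1+\ba)^2<1$. Next,
\[
2\Theta(\sigma_1)=\ba\,[\ln(p-1)+2-4\kappa]-\ba\ln\ba+\alpha\ln\frac p{3+\ba}-\alpha T .
\]
We use $\ln a\ge2(a-1)/(a+1)$ for $a\ge1$. It shows that the bracket is non-negative and that $-\ln\ba\ge2\alpha/(2-\alpha)$. Hence $2\Theta(\sigma_1)/\alpha\ge\ba/p-\ln(1+\ba/p)>0$.

Now let $u\ge0$, $E\ge E_*$ and $E+u<B$. Take a minimizer $(\zeta,\ell)$ of $\cF$ and set $v=(E+u\zeta)/(\kappa(1+\ell))$. The optimality conditions are
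\be\label{kkt}
\frac\alpha\zeta=\frac1{\zeta+\kappa\ell}+u^2+2uv,\qquad v^2\le\frac1{\zeta+\kappa\ell},
\ee
with equality in the second if $\ell>1$. The upper right derivatives of $\Sigma$ in $E$ and in $u$ are at most
\[
\tfrac12\partial_E\cF=u+v-A_*,\qquad \tfrac12\partial_u\cF=E+u+\zeta(u+v)-A_*,
\]
where
\[
A_*=\frac{\alpha(E+u)}{B^2-(E+u)^2}\ge\frac{E+u}T=\frac{E+u}\kappa\Big(1+\frac\alpha{2\ba}\Big).
\]
If $\ell>1$, then \eqref{kkt} gives $\zeta=\alpha/(u+v)^2$ and
\be\label{Ev}
E=\kappa v+\frac1v-\frac\alpha{u+v}\ge\kappa v+\frac{\ba}v\ge E_* .
\ee
So $u+v\le(E+u)/\kappa\le A_*$. If $\ell=1$, then \eqref{kkt} gives $\zeta\le\kappa\alpha/\ba$ and $\zeta(u+v)^2\le\alpha$. Therefore
\[
u+v\le(E+u)\Big(1+\frac\alpha{2\ba}\Big)\le A_*,\qquad \zeta(u+v)\le\sqrt{\alpha\zeta}\le\frac{\alpha E_*}{2\ba}.
\]
In both cases $\partial_E\cF\le0$, so $\Sigma(u,E)\le\Sigma(u,E_*)$. For $u>0$ the first inequality in \eqref{Ev} is strict. Thus on the line $E=E_*$ only $\ell=1$ occurs, and there $\partial_u\cF\le0$. Hence $\Sigma(u,E_*)\le\Sigma(0,E_*)=\Theta(\sigma)$.
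\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a) and of the upper bounds in (b)]
By \eqref{deriv} we may restrict $(u,E)$ to a compact set. As $\varepsilon\to0$, the maximum of $\Sigma$ over $E\ge E_*-\varepsilon$ tends to $\Theta(\sigma)$ if $\sigma_0<\sigma\le\sigma_1$, and to $-\infty$ if $\sigma\le\sigma_0$. Apply the first part of Proposition \ref{prop:KR} to $E\ge E_*-\varepsilon$ and the second to $E\le E_*-\varepsilon$, and use Markov's inequality. For $\sigma<\sigma_c$ we find no stationary points of index below $\delta N$ outside $Z$. For $\sigma_c<\sigma\le\sigma_1$ we find at most $e^{N\Theta+o(N)}$ of index $0$ or $1$.

By Morse theory \cite{Mil}, the sphere is obtained, up to homotopy, from a tubular neighbourhood of $Z$ by attaching one $j$-cell for each stationary point of index $j$ outside $Z$. So the number of components of $Z$ is at most one plus the number of points of index one. If all indices are at least $\delta N$, then $Z$ is non-empty and $\pi_j(Z)=\pi_j(\Sp)=0$ for $j\le\delta N-2$.

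Finally, $H$ is real analytic, so every trajectory of the gradient flow converges by \L ojasiewicz's theorem. The stable manifolds of the finitely many saddles have measure zero.
\end{proof}

\section{Typical number of stationary points.}\label{sec:second}

\subsection{Planting a stationary point.}

Fix $u\ge0$ and $m\in(-1,1)$. In the finite-$N$ formulas below, $\alpha=M/N$, $B=|b|/\sqrt N$ and $E=mB-u$. Let $z=(x,y)$ range over pairs of unit vectors with $\langle y,b\rangle=m|b|$, and let $dz$ be the uniform probability measure on such pairs. Let $F^*$ have the law of $F$ conditioned on
\be\label{plant}
F(x)=b-\sqrt Nuy,\qquad J^Ty=0 .
\ee
The conditioning does not change the joint law of $J_y$ and $W$, and \eqref{deriv} remains valid for $F^*$. Put $\tau=N^{-8}$ and $r=1-\tau^2$. Let $\PP_z$ be the law of $\sqrt rF^*+\tau\tilde F$, where $\tilde F$ is an independent copy of $F$, and let $\phi_z=d\PP_z/d\PP$.

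For two pairs $z,z'$ define $q=\langle x,x'\rangle$ and $s=\langle y,y'\rangle=m^2+nt$. Under $dz\,dz'$ the variables $q,t\in(-1,1)$ are independent, with densities at most
\be\label{dens}
C\sqrt N(1-q^2)^{(N-3)/2},\qquad C\sqrt N(1-t^2)^{(M-4)/2}.
\ee
Note that $s\ge t$ and $s\ge1-2n$. We use the abbreviations
\[
\rho=rq^p,\qquad\chi=rq^{p-2},\qquad\theta=\frac{2\rho}{1+\rho},\qquad\zeta=\frac{1-s}{1-\rho},\qquad P=\frac{p(1-q^2)}{1-\rho^2}.
\]

We now compute $\EE\phi_z\phi_{z'}$. Let $F,F'$ be two systems whose coefficients have correlation $r$. Consider the left-hand sides of \eqref{plant}, for $F$ at $z$ and for $F'$ at $z'$. By the semigroup property of Gaussian smoothing, $\EE\phi_z\phi_{z'}$ is their joint density at the prescribed values, divided by the product of the two marginal densities. This ratio has three factors.

The vectors $F(x)$ and $F'(x')$ have coordinatewise correlation $\rho$. Their prescribed values have squared norm $NR^2$ and inner product $N(R^2-u^2(1-s))$. They contribute $(1-\rho^2)^{-M/2}e^{N\theta(R^2-u^2\zeta)/2}$.

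The components of $J^Ty$ and $J'^Ty'$ orthogonal to $x$ and $x'$ are independent of the other variables and have correlation $rsq^{p-1}$. They contribute $(1-s^2\chi\rho)^{-(N-2)/2}$.

There remain the derivative at $x$ towards $x'$ and the derivative at $x'$ towards $x$. For a single polynomial, after division by $\sqrt p$, their covariance is $\chi(p(1-q^2)-1)$. Each has covariance $\gamma=r\sqrt p\,q^{p-1}\sqrt{1-q^2}$ with the value at the other point. Given $F(x)$ and $F'(x')$, the last two components therefore have the same mean $\sqrt N\gamma(E+u\zeta)/(1+\rho)$, variance $A_0$ and covariance $sA_1$, where
\[
A_0=1-\chi\rho P,\qquad A_1=\chi(P-1).
\]
Here $A_0-|A_1|\ge\tau^2$, because the joint covariance matrix of the coefficients of $F,F'$ is at least $\tau^2$. Altogether,
\be\label{two}
\EE\phi_z\phi_{z'}=\frac{e^{NQ/2}}{(1-\rho^2)^{M/2}(1-s^2\chi\rho)^{(N-2)/2}(A_0^2-s^2A_1^2)^{1/2}},
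\ee
\be\label{Q}
Q=\theta(R^2-u^2\zeta)-\frac{2\gamma^2(E+u\zeta)^2}{(1+\rho)^2(A_0+sA_1)}.
\ee
The product of \eqref{two} and \eqref{dens} has exponential rate $\psi$ given by
\be\label{psi}
2\psi(q,t)=\ln\frac{1-q^2}{1-s^2\chi\rho}+\alpha\ln\frac{1-t^2}{1-\rho^2}+Q .
\ee
We call the parameters {\it good} if $\Sigma=\Sigma(u,E)$ has a positive limit and, for each $\eta>0$, uniformly in $q$ and $t$ as $N\to\infty$,
\be\label{good}
\psi\le-\theta\Sigma+o(1)\quad\text{for }q\ge\eta,\qquad\psi\le-c(\eta)\quad\text{for }q\le-\eta .
\ee
For even $p$ the function $\psi$ is even in $q$, and the second condition follows from the first.

\begin{proposition}\label{prop:second}
Suppose that the parameters are good. Let $\mathcal A_x$ be events with $\PP_{(x,y)}(\mathcal A_x)\to1$ uniformly. Then for every small $\eta>0$, with high probability under $\PP$, the set $\{x:\mathcal A_x\text{ holds}\}$ contains at least $\exp\{N(1-3p\eta^2)\Sigma\}$ points at mutual distances at least $\eta$.
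\end{proposition}

\begin{proof}
Let $Y=\int\phi_z\,dz$, so that $\EE Y=1$. Since $p\ge3$, formula \eqref{two} gives $\EE\phi_z\phi_{z'}\le\exp(CN|q|^3+Cq^2)$ for $|q|\le\eta_0$, where $\eta_0$ is a small constant. By \eqref{dens} and dominated convergence in the variable $\sqrt Nq$, these pairs contribute at most $1+o(1)$ to $\EE Y^2$.

For all pairs $\EE\phi_z\phi_{z'}\le N^{CN}$. So, for a large constant $a$, the pairs with $\min(1-q^2,1-t^2)\le N^{-a}$ contribute at most $N^{-N}$. For the others, the product of \eqref{two} and \eqref{dens} is at most $N^Ce^{N\psi}$. By \eqref{good}, $\EE Y^2\to1$, and hence $Y\to1$ in probability. Since $\theta\ge\rho$ for $q>0$, we also get
\be\label{near}
\EE\iint_{|x-x'|\le2\eta}\phi_z\phi_{z'}\,dz\,dz'\le\exp\{-N(1-2p\eta^2)\Sigma+o(N)\}.
\ee

Let $Y'=\int\phi_z\mathbf 1_{\mathcal A_x}dz$. Then $\EE(Y-Y')\to0$, so $Y'\ge1/2$ with high probability. Take a maximal $\eta$-separated subset of $\{x:\mathcal A_x\text{ holds}\}$, with $k$ points. It divides this set into $k$ cells of diameter at most $2\eta$. By the Cauchy--Schwarz inequality, $Y'^2$ is at most $k$ times the double integral in \eqref{near}. Markov's inequality gives the bound on $k$.
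\end{proof}

\subsection{Asymptotic analysis.}

It remains to verify \eqref{good}. Let $0<q<1$, so that $0<\rho<\chi<1$. Introduce
\[
X=1-\theta=\frac{1-\rho}{1+\rho},\qquad w=\frac\zeta n=\frac{1-t}{1-\rho},\qquad\Lambda=\frac{1-\chi\rho}{\chi-\rho},
\]
\[
\nu=\frac{p\zeta}\Lambda,\qquad\omega=\frac\nu P=\frac{\chi(1+\rho)(1-s)}{1-\chi\rho}.
\]
The quantity $\Lambda$ decreases in $r$, and at $r=1$ it equals $q^{2-p}+q^{4-p}+\dots+q^{p-2}$. Hence $\Lambda\ge p-1$ and $\nu\le\frac32\zeta$. Define $\ell$ by
\[
(p-1)(1+\ell)=\frac{(1+\rho)(A_0+sA_1)}{\chi-\rho}.
\]
The last term in \eqref{Q} is then $\theta(E+u\zeta)^2/(\kappa(1+\ell))$. Substituting $A_0$ and $A_1$ gives
\be\label{alg}
(p-1)\ell=\Lambda(1+\omega-\nu),\qquad\frac{1-s^2\chi\rho}{1-q^2}=\chi\Lambda\Big(1+\theta\omega\,\frac{1+s}2\Big).
\ee
At $s=1$ we have $\ell=\Lambda/(p-1)\ge1$. Since $A_0+sA_1\ge\frac{1+s}2(A_0+A_1)$, it follows that always $\ell\ge s$.

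By \eqref{alg}, $p\zeta+(p-1)\ell=\Lambda(1+\omega)$. Comparing \eqref{psi} with \eqref{F} we obtain the exact identity
\be\label{id}
2\psi=-\theta\,\cF(\zeta,\ell)-\Gamma+G-\alpha D,
\ee
where
\[
\Gamma=X\ln\Lambda+\ln\chi,\qquad G=\theta\ln(1+\omega)-\ln\Big(1+\theta\omega\,\frac{1+s}2\Big),\qquad D=-X\ln w-\ln\frac{1+t}{1+\rho}.
\]
Each of these three terms has a simple bound. With $a=(\Lambda-1)/(\Lambda+1)$ we have $Xa=(1-\chi)/(1+\chi)$. So $\Gamma=2X\operatorname{artanh}a-2\operatorname{artanh}(Xa)$, and comparing power series,
\be\label{Gamma}
\Gamma\ge X(1-X^2)(\ln\Lambda-2a)\ge X\theta\max\big(0,\ \ln(p-1)-2\big).
\ee
By concavity of the logarithm,
\be\label{Gb}
G\le\theta\ln\frac{1+\omega}{1+\omega(1+s)/2}\le\ln\frac2{1+s}.
\ee
Finally, $D$ vanishes at $t=\rho$, and
\be\label{Db}
-\frac{\partial D}{\partial t}=\frac2{1+\rho}\cdot\frac{1-1/w}{1+t},\qquad\text{so that}\quad D\ge0 .
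\ee
Two things stand between \eqref{id} and \eqref{good}: the term $G$ is positive, and $\ell$ may be less than one. We deal with them in two regimes.

\subsubsection{``Threshold'' regime: every degree $p\ge3$}

\begin{lemma}\label{lem:thr}
Let $\alpha<1$, $u=0$, $E\ge E_*$ and $n\le\alpha/(4-\alpha)$. Then $\psi(-q,t)\le\psi(q,t)\le-\theta\Sigma$ for all $q\in(0,1)$ and $t\in(-1,1)$.
\end{lemma}

\begin{proof}
The assumption on $n$ gives
\be\label{nb}
n\le\frac\alpha3,\qquad\ba\le\frac{1-3n}{1+n},\qquad s\ge1-2n\ge\frac13 .
\ee
For even $p$ the first inequality is an equality. For odd $p$, the logarithms in \eqref{psi} are even in $q$, and $Q\le0$ at $-q$ by \eqref{Q}. At $q$ we have $Q\ge0$, because $\kappa(1+\ell)\ge\kappa(1+s)\ge m^2=E^2/B^2$. This proves the first inequality.

Put $I(s)=\int_s^1\frac{(1-a)^2}{a(1+a)^2}\,da$. Since $\ell\ge s$, formulas \eqref{F0} and \eqref{gprime} give
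\[
\cF(\zeta,\ell)\ge2\Sigma+\KL\Big(\alpha,\frac\nu{1+\omega}\Big)-\ba I(s).
\]
By \eqref{id} and $\Gamma\ge0$, it is enough to prove
\be\label{goal}
G+\theta\ba I(s)\le\alpha D+\theta\KL\Big(\alpha,\frac\nu{1+\omega}\Big).
\ee
We use the second term on the right for small $w$ and the first for large $w$.

{\it Case $w\le7/4$.} Here $\nu\le\frac32nw\le\frac{21}8n<1$. Since $n\le\frac13$, we have $(1-\nu)(1-n^2)\ge1-3n$, and so $\ba\le(1-\nu)(1-n)$ by \eqref{nb}. Using concavity and then \eqref{Gb},
\[
\KL\Big(\alpha,\frac\nu{1+\omega}\Big)-\KL(\alpha,\nu)=\ln(1+\omega)-\ba\ln\Big(1+\frac\omega{1-\nu}\Big)\ge\ln\frac{1+\omega}{1+(1-n)\omega}\ge\frac G\theta .
\]
Next, $\alpha-\nu\ge\frac38n$, so $\KL(\alpha,\nu)\ge\frac9{32}n^2$. On the other hand,
\[
\ba I(s)\le\frac{\ba(1-s)^3}{3s(1+s)^2}\le\frac{2n^2}3\cdot\frac{n(1-3n)}{(1-2n)(1-n)^2(1+n)}\le\frac{2n^2}3\cdot\frac{1/12}{16/81}=\frac9{32}n^2 .
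\]
This proves \eqref{goal}.

{\it Case $w\ge7/4$.} We keep $q$ fixed and regard $s,w,G,D$ as functions of $t$. Direct differentiation gives
\[
-\frac{\partial G}{\partial s}=\frac{2\chi\rho(1-s)}{1-s^2\chi\rho}\cdot\frac{1-s\chi}{1-s\chi\rho+\chi(1-s)}.
\]
Let $a=\sqrt{\chi\rho}=rq^{p-1}$. As $s>0$ and $\rho\le\chi$, the second factor is at most $1/(1+\chi)\le1/(1+a)$. Therefore
\[
-(1+s)\frac{\partial G}{\partial s}\le\frac{2a(1+s)}{(1+a)(1+sa)}\cdot\frac{a(1-s)}{1-sa}\le\frac{a(1-s)}{(1-a)+a(1-s)}.
\]
Now $a\le\rho^\kappa\le1-\kappa(1-\rho)$, so $a(1-s)/(1-a)\le nw/\kappa\le w/2$. Thus
\be\label{dG}
-(1+s)\frac{\partial G}{\partial s}\le\frac w{2+w}.
\ee
For the term $I(s)$ we use the two bounds
\[
\theta(1-t)\le\frac{4\rho(2-\rho)}{1+\rho}\cdot\frac w{2+w}\le\frac94\cdot\frac w{2+w},
\]
\[
\frac{\ba n(1-s)}{s(1+s)}\le\frac{n^2(1-3n)}{(1-n^2)(1-2n)}\le\frac{4/243}{8/27}=\frac1{18}.
\]
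Their product is
\be\label{dI}
-(1+s)\,\theta\ba I'(s)\le\frac18\cdot\frac w{2+w}.
\ee
The bounds \eqref{dG} and \eqref{dI} hold for all $t\in(-1,1)$, and $G=I=0$ at $t=1$. We integrate them, using $ds/(1+s)\le\frac\alpha3\,dt/(1+t)$, and combine the result with \eqref{Db}:
\[
G+\theta\ba I(s)-\alpha D\le\alpha(1-\rho)\int_0^w\frac{k(v)\,dv}{2-(1-\rho)v},\qquad k(v)=\frac38\cdot\frac v{2+v}-\Big(1-\frac1v\Big)_+ .
\]
The function $k$ changes sign once, from plus to minus, at the positive root $v_0<7/4$ of $5v^2+8v-16$. The weight $1/(2-(1-\rho)v)$ is positive and increasing on $[0,w]$, so replacing it by its value at $v_0$ increases the integral. Finally,
\[
\int_0^wk\le\int_0^{7/4}k=\frac38\Big(\frac74-2\ln\frac{15}8\Big)-\Big(\frac34-\ln\frac74\Big)<0.185-0.190<0 .
\]
This proves \eqref{goal}.
\end{proof}

\subsubsection{``High degree'' regime: every noise level}

\begin{lemma}\label{lem:high}
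There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$ and $u>0$, and suppose that in the limit either $\alpha>1$, or $\alpha<1$ and $E>0$. Then $\psi\le-\theta\Sigma+o(1)$ uniformly in $q\in(0,1)$ and $t\in(-1,1)$.
\end{lemma}

\begin{proof}
{\it Case $P\ge1$.} In this case all constants $C$ are absolute. By \eqref{alg}, $\ell\le\ell':=\Lambda/(p-1)$, and $\ell'\ge1$. Let $\beta=\min(\alpha,\frac\nu{1+\nu})$, and define $\zeta'\le\zeta$ by $p\zeta'/\Lambda=\beta/(1-\beta)$. Then $\zeta'=\zeta$ unless $\beta=\alpha<1$, in which case $E>0$. So replacing $(\zeta,\ell)$ by $(\zeta',\ell')$ does not increase the last two terms of \eqref{F}. Comparing the remaining terms, for either value of $\beta$ we get
\[
\cF(\zeta,\ell)-2\Sigma\ge\cF(\zeta,\ell)-\cF(\zeta',\ell')\ge\ln(1+\omega)-h(\beta)-\beta\ln\nu .
\]
By \eqref{id} and $D\ge0$, we have $2(\psi+\theta\Sigma)\le\mathcal R-\Gamma$, where
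\[
\mathcal R=\theta\,[h(\beta)+\beta\ln\nu]-\ln\Big(1+\theta\omega\,\frac{1+s}2\Big)-\beta D .
\]
In view of \eqref{Gamma}, it suffices to show that $\mathcal R\le CX\theta$.

If $\rho\le1/2$, then $X\ge1/3$ and $\nu\le6$, and \eqref{amgm} gives $\mathcal R\le\theta\ln7$. If $\rho\ge1/2$, then $\theta\ge2/3$, and \eqref{amgm} applied to the middle term gives
\[
\mathcal R\le\beta\Big[\ln\frac{P(1+X)}\theta+\ln\frac{1+t}{1+s}+X\ln\frac w\nu\Big].
\]
Since $A_0\ge0$ we have $P\le\rho^{-2}$, so the first logarithm is at most $CX$. The second is non-positive. If $n\ge1/2$, then $w/\nu=\Lambda/(pn)\le4$, because $\chi\Lambda\le p/P\le p$. If $n<1/2$, the second logarithm is at most $-(s-t)/2\le-Xw/4$. Moreover $\ln w-w/4\le1$, and $\beta\ln(1/\nu)\le1$ because $\beta\le\nu$. In both cases $\mathcal R\le CX$.

{\it Case $P<1$.} Since $p(1-q^2)>1-q^{2p}$ for $q<1$, this case forces $q\to1$ and $X\to0$ uniformly as $N\to\infty$. Now $\ell\ge1$ by \eqref{alg}. So \eqref{id} and \eqref{Gb} give
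\be\label{Psmall}
2(\psi+\theta\Sigma)\le\ln\frac2{1+s}-\alpha D .
\ee
If $\alpha>1$, the right side is at most $\ln\frac2{1+t}-D=\ln(1+X)+X\ln w$. This is at most $o(1)$ because $w\le2/X$.

If $\alpha<1$, fix a small $\varepsilon>0$. For $s\ge1-\varepsilon$ the right side of \eqref{Psmall} is at most $\varepsilon$. For the other $s$, the quantity $1-s^2$ is bounded below, since $s\ge2m^2-1$ and $m>0$. Then \eqref{psi} gives $2\psi\le O(1)+\ba\ln(1-q^2)\to-\infty$.
\end{proof}

\subsection{From planted points to traps and components.}

When $u=0$, the planted point is a fold of the map $F^*$ lying exactly over $b$. Moving the target slightly outwards creates a trap. Moving it inwards creates a small component of the solution set.

\begin{lemma}\label{lem:fold}
Let $\alpha<1$, $u=0$, and $E>E_*$ in the limit. For every small fixed $\varepsilon>0$, with $\PP_z$-probability tending to one, the ball of radius $C\varepsilon^{1/3}$ around $x$ contains
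\begin{itemize}
\item[(i)] a trap for the target $(1+\varepsilon)b$, with loss at least $c\varepsilon^2N$;
\item[(ii)] a whole component of the solution set for the target $(1-\varepsilon)b$.
\end{itemize}
The constants, and the admissible range of $\varepsilon$, are locally uniform in the parameters.
\end{lemma}

\begin{proof}
Let $f=F/\sqrt N$, and let $J_y,W,K$ refer to $F^*$. With high probability $f$ is within $C\tau$ of $F^*/\sqrt N$ in $C^3$, and \eqref{deriv} holds. By the standard bounds on extreme singular values and eigenvalues \cite{DS}, the $M-1$ singular values of $J_y$ are at least $c\sqrt N$. Since $E>E_*$, the same bounds show that the spherical Hessian of $\langle y,F^*\rangle$, which is $\sqrt{p(p-1)}\,W-\sqrt NpE$, is at most $-c\sqrt N$ on $K$.

Write a nearby point as $x'=\exp_x(\xi+\xi')$ with $\xi\in K$ and $\xi'\perp K$, and put
\[
v=\Pi_{y^\perp}(f(x')-f(x)),\qquad\varphi=\langle y,f(x')-f(x)\rangle .
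\]
By the inverse function theorem, $(\xi,v)$ is a chart on a neighbourhood of $x$ whose size does not depend on $N$, and $|\xi'|\le C(|v|+|\xi|^2+\tau)$. The gradient of $\varphi$ at $x$ is $O(\tau)$. So Taylor's formula gives, on a smaller such neighbourhood,
\[
-C(|\xi|^2+|v|^2+\tau)\le\varphi\le-c|\xi|^2+C(|v|^2+\tau).
\]
For the target $(1\pm\varepsilon)b$, consider the normalized residual $(1\pm\varepsilon)b/\sqrt N-f(x')$. Its component along $y$ is $\pm\varepsilon E-\varphi+O(\tau)$. Its component in $y^\perp$ is $v_0-v$, where $|v_0|\le C\varepsilon$.

Consider the box $|\xi|\le\varepsilon^{1/3}$, $|v|\le\varepsilon^{2/3}$. The residual has norm at most $C\varepsilon$ at the centre and at least $c\varepsilon^{2/3}$ on the boundary. For the plus sign, its $y$-component is at least $\varepsilon E/2$ throughout the box. So the minimum of the loss over the box is a trap, as in (i).

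For the minus sign, the $y$-component is negative at $(0,v_0)$, and it is positive at $(\xi,v_0)$ when $|\xi|=\varepsilon^{1/3}$. So there is a solution inside the box and none on its boundary. This gives (ii).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm1}(b)]
Let $\sigma_c<\sigma\le\sigma_1$, and choose $m$ slightly larger than $\sigma_0/\sigma$. Then $E=mB>E_*$ and $n<1-\sigma_0^2/\sigma_1^2=\alpha/(4-\alpha)$, while $\Sigma(0,E)$ is as close to $\Theta(\sigma)>0$ as we wish. For small $\varepsilon$ all of this remains true when $b$ is replaced by $b/(1\pm\varepsilon)$.

We plant with these modified targets. The parameters are good by Lemma \ref{lem:thr}. Apply Proposition \ref{prop:second} to the events of Lemma \ref{lem:fold}, with $\eta=3C\varepsilon^{1/3}$ so that the balls are disjoint. For the original target $b$ we obtain at least $\exp\{N(1-3p\eta^2)\Sigma\}$ traps of loss at least $c\varepsilon^2N$, and likewise for components. Now let $\varepsilon\to0$ and then $m\downarrow\sigma_0/\sigma$.
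\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The upper bound follows from Proposition \ref{prop:KR} and the continuity of $\Sigma$. For the lower bound take $(u,E)\in\mathcal U$ with $\Sigma(u,E)>0$. These parameters are good by Lemma \ref{lem:high}, since $p$ is even.

For $F^*$ the point $x$ is stationary, with Hessian \eqref{hess}. Wegner's estimate \cite{Weg} states that $\PP(\|(A+W)^{-1}\|>a)\le CN/a$ for every fixed symmetric matrix $A$. So with high probability the Hessian of $H/N$ has an inverse of norm at most $N^2$. Passing from $F^*$ to $\sqrt rF^*+\tau\tilde F$ changes $H/N$ by $O(N^{-8})$ in $C^2$. By \eqref{deriv} and the contraction principle, the new loss has a stationary point within $O(N^{-6})$ of $x$. It has the same index, and its parameters are $(u,E)+o(1)$. Now apply Proposition \ref{prop:second} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(c)]
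By part (b) we may assume $\sigma>\sigma_1$. We increase $p_0$ if necessary so that $\ln(p_0-1)>18$.

If $B\le4$, take $u=0$ and $n=\alpha/4$. Then $E>E_*$, and \eqref{F0} gives $2\Sigma\ge\ln(p-1)-\ln4-16>0$. The argument for the lower bound in (b) applies.

If $B>4$, take $n=\alpha/B^2$, $E=3$ and $u=\sqrt{B^2-\alpha}-3\ge B/5$. Then $R^2=9+\alpha$. Minimizing $u^2\zeta-\alpha\ln\zeta$ in \eqref{F} gives
\[
2\Sigma\ge\ln(p-1)+2\alpha\ln(u/B)-9>0 .
\]
Lemma \ref{lem:high} gives the first condition in \eqref{good}. For odd $p$ and $q<0$ we have $\zeta\le2n$, so $R^2-u^2\zeta\ge8$, and
\[
2\psi\le-\ln(1-\rho^2)-\frac{16|\rho|}{1-|\rho|}\le-15|\rho| .
\]
Thus the parameters are good for both parities. Since $\|W\|=(2+o(1))\sqrt N$ with high probability and $E=3$, the planted Hessian \eqref{hess} is positive definite. The stationary points produced in the proof of Theorem \ref{thm2} are therefore traps.
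\end{proof}

\section{Open questions}

We have located the noise level at which the least-square landscape of an underdetermined random polynomial system first develops traps, and shown that the solution manifold breaks up at the same level. Several problems remain: (i) counting traps for small degrees beyond $\sigma_1$, where the mean count need not be the typical one; (ii) quadratic equations, for which nearly orthogonal points are more strongly correlated and Proposition \ref{prop:second} does not apply; (iii) equations that mix several degrees, in particular those with a linear part; (iv) the noise level at which gradient flow from a random initial point begins to fail. By Theorem \ref{thm1} this last level is at least $\sigma_c$. Finding it requires the sizes of the basins of the traps, and not only their number.

\end{document}
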